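# Evolving Aspirations and Cooperation among Strangers

Claude

*Autonomous unpublished manuscript*

A population of $N$ satisficing players is rematched at random in every period to play a Prisoner's Dilemma. Each player has a personal aspiration that averages her past payoffs with persistence $\lambda$. We study the long run distribution in the limit of vanishing trembles, for $\lambda$ near one and $N$ above a fixed bound. Suppose that switching probabilities are proportional to disappointment and that only mutual cooperation maximizes joint payoffs. If the gain from exploiting a partner is more than twice the loss from being exploited, both measured from mutual defection, then universal cooperation is selected however large the population. If it is less than twice the loss, the selection changes from universal cooperation to universal defection at a population size of order $\log[1/(1-\lambda)]$. The dichotomy extends, with an explicit criterion, to a class of nonlinear switching rules. *Journal of Economic Literature* Classification Numbers C72, C73, D83.

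## 1. INTRODUCTION

Karandikar, Mookherjee, Ray and Vega-Redondo [11] showed that two satisficing players with slowly evolving aspirations cooperate most of the time. Their argument uses a lasting partnership: a defector disappoints her partner, who then disappoints her. This paper asks whether the same behavior sustains cooperation among strangers, who are rematched in every period and observe only their own payoffs.

Two predictions are made in [11]. Section 6(d) conjectures that cooperation survives in a finite population if aspirations are persistent enough. Footnote 11 suggests that an infinite population may defect forever. Between them lies the question of how large a society aspirations can hold together.

Let $\theta>\sigma>\delta>0$ be the payoffs to unilateral defection, mutual cooperation and mutual defection, with the exploited player earning zero. As in [11], trembles vanish first. Suppose that switching probabilities are proportional to disappointment, that $\theta<2\sigma$, that the population exceeds a fixed size $N_0$, and that the persistence $\lambda$ is close to one. Our main result (Theorem 1 and Corollary 1) is then as follows.

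*If $\theta>3\delta$, everyone cooperates most of the time, whatever the size of the population. If $\theta<3\delta$, this remains true up to a small multiple of $\log[1/(1-\lambda)]$ players, but beyond a large multiple everyone defects most of the time.*

Under these assumptions, the conjecture of [11] therefore holds for every $N\ge N_0$. With high temptation, one value of $\lambda$ serves all population sizes. With low temptation, the memory $1/(1-\lambda)$ that cooperation requires grows exponentially with the population. In a large population, *raising* the reward for defection can thus turn universal defection into universal cooperation.

Section 2 sets out the model and Section 3 states the results. Section 4 explains them informally, Section 5 reviews earlier work, and Section 6 describes what remains open. The proofs are in Section 7.

## 2. THE MODEL

There is an even number $N\ge4$ of players. At each date they are paired by a uniformly random perfect matching, independently of the past. Each pair plays

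| | $C$ | $D$ |
|---|---|---|
| $C$ | $(\sigma,\sigma)$ | $(0,\theta)$ |
| $D$ | $(\theta,0)$ | $(\delta,\delta)$ |

where $\theta>\sigma>\delta>0$. A *state* gives each player $i$ an action and an aspiration $\alpha_i\in[0,\theta]$.

### 2.1. *The Model without Trembles*

A player who earns $\pi_i$ changes her action with probability $q(\alpha_i-\pi_i)$, independently of the others. Her aspiration becomes $\lambda\alpha_i+(1-\lambda)\pi_i$, where $\lambda\in(0,1)$. We write
$$\varepsilon=1-\lambda,\qquad \ell=\log(1/\varepsilon).$$

The function $q$ is $1-p$ in the notation of [11]. It vanishes on $(-\infty,0]$ and is positive on $(0,\theta]$. It is nondecreasing and Lipschitz with constant $M$, and $q\le1-\tilde p$ for some inertia level $\tilde p>0$.

Let $\mathcal C$ be the state in which everyone cooperates and aspires to $\sigma$. Let $\mathcal D$ be the state in which everyone defects and aspires to $\delta$.

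**PROPOSITION 1.** *From every initial state, the untrembled process converges almost surely to $\mathcal C$ or to $\mathcal D$.*

### 2.2. *The Model with Trembles*

With probability $\eta$, independently across players and dates, an updated aspiration $\alpha$ is replaced by a draw from a density $g(\cdot\mid\alpha)$ on $[0,\theta]$. This density is positive near $\alpha$, its law is weakly continuous in $\alpha$, and it does not depend on $N$ or $\lambda$. The resulting process is Feller on a compact space, so it has an invariant distribution. Let $\mu^\eta$ be any such distribution.

Let $r_{CD}$ be the probability that the untrembled process converges to $\mathcal D$ after a single player trembles at $\mathcal C$. Define $r_{DC}$ symmetrically.

**PROPOSITION 2.** *For $\lambda$ above a bound less than one and independent of $N$, we have $r_{DC}>0$. As $\eta\downarrow0$, $\mu^\eta$ converges weakly to the distribution $\mu^*$ given by*
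$$\mu^*(\mathcal C)=\frac{r_{DC}}{r_{CD}+r_{DC}},\qquad \mu^*(\mathcal D)=\frac{r_{CD}}{r_{CD}+r_{DC}}. \tag{1}$$

### 2.3. *Assumptions*

A player with a fixed aspiration $\alpha\in(0,\sigma]$ can be disappointed only by a defector. If she keeps meeting defectors, her long run frequency of cooperation is
$$\varphi(\alpha)=\frac{q(\alpha-\delta)}{w(\alpha)},\qquad\text{where } w(\alpha)=q(\alpha-\delta)+q(\alpha).$$
We use this formula on $(0,\theta]$ and put $\varphi(0)=0$. Then $\varphi$ is Lipschitz, vanishes on $[0,\delta]$, and is at most $1/2$.

If a player and her partner cooperate independently with probabilities $m$ and $x$, she expects
$$u(m,x)=\sigma mx+\theta(1-m)x+\delta(1-m)(1-x).$$
This is decreasing in $m$ and increasing in $x$. We assume the following.

**(A1)** $q(z)\ge\kappa z^k$ on $[0,\theta]$, for some $\kappa>0$ and $k\ge1$.

**(A2)** $\varphi$ is nondecreasing.

**(A3)** $u(0,\varphi(\sigma))<\sigma$.

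Assumptions (A1) and (A2) hold whenever $q$ is concave on $[0,\theta]$. Assumption (A3) says that once defection has spread, even a permanent defector earns less than $\sigma$. It holds for every $q$ if $\theta+\delta<2\sigma$. For the *proportional rule*, $q(z)=\kappa z$ on $[0,\theta]$ with $\kappa\theta<1$, it is exactly the usual requirement $\theta<2\sigma$.

## 3. MAIN RESULTS

If everyone cooperates independently with frequency $\varphi(\alpha)$, the average payoff is
$$\Phi(\alpha)=u(\varphi(\alpha),\varphi(\alpha))=\delta+(\theta-2\delta)\varphi(\alpha)+(\sigma+\delta-\theta)\varphi(\alpha)^2. \tag{2}$$
We have $\Phi(\delta)=\delta$, and (A3) gives $\Phi(\sigma)<\sigma$. Define
$$R=\sup_{\delta<\alpha\le\sigma}\frac{\Phi(\alpha)-\delta}{\alpha-\delta}.$$
Thus $R>1$ exactly when some aspiration in $(\delta,\sigma)$ generates an average payoff higher than itself. Note that $R$ is nondecreasing in the temptation $\theta$.

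**THEOREM 1.** *Assume* (A1)–(A3). *There are $N_0$, $\lambda_0<1$ and positive constants $c_1,c_2,K_1$, depending only on the payoffs, $q$ and $g$, such that the following hold for all even $N\ge N_0$ and all $\lambda\in(\lambda_0,1)$.*

(a) *If $N\le c_1\ell$, then $\mu^*(\mathcal C)\ge1-\exp(-\varepsilon^{-1/7})$.*

(b) *If $R>1$, then $\mu^*(\mathcal C)\ge1-\exp(-c_2N/\varepsilon)$.*

(c) *If $R<1$ and $N\ge K_1\ell$, then $\mu^*(\mathcal D)\ge1-e^{-N}$.*

By (a), $\lim_{\lambda\to1}\mu^*(\mathcal C)=1$ for each $N\ge N_0$. For each fixed $\lambda>\lambda_0$, on the other hand,
$$\lim_{N\to\infty}\mu^*(\mathcal C)=\begin{cases}1&\text{if }R>1,\\0&\text{if }R<1.\end{cases}$$

The next result describes a large population before the long run arrives. Let $\alpha^*$ be the largest fixed point of $\Phi$ in $[\delta,\sigma]$, and let $X_t$ be the number of cooperators at date $t$.

**THEOREM 2.** *Assume* (A1)–(A3). *Suppose that $\alpha^*=\delta$, or that $\Phi(a)>a$ at points $a<\alpha^*$ arbitrarily close to $\alpha^*$. Fix $d,\rho\in(0,1)$. Start the untrembled process with all aspirations equal to $\sigma$ and at least $dN$ defectors. There are $c,T>0$ such that, for all large $N$ and small $\varepsilon$, with probability at least $1-e^{-cN}$,*
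$$|X_t/N-\varphi(\alpha^*)|\le\rho\qquad\text{whenever } T/\varepsilon\le t\le e^{cN}.$$

**COROLLARY 1.** *Under the proportional rule with $\theta<2\sigma$, both theorems apply. If $\theta<3\delta$, then $R<1$ and $\varphi(\alpha^*)=0$. If $\theta>3\delta$, then $R>1$ and $\varphi(\alpha^*)$ is the unique $x\in(0,1/2)$ with*
$$(1-2x)[\theta-2\delta+(\sigma+\delta-\theta)x]=\delta.$$

For example, take $\sigma=2$ and $\delta=1$, and fix $\lambda$ near one. A large population nearly always defects when $\theta=2.5$, and nearly always cooperates when $\theta=3.5$. If cooperating means paying a cost to give the partner a benefit, the threshold $\theta=3\delta$ is a benefit–cost ratio of two.

## 4. INFORMAL DISCUSSION

(i) *A tremble starts an epidemic.* At $\mathcal C$, one defector disappoints her partner, who may defect and disappoint someone else. Soon a positive fraction defects. Players then keep changing actions, a fraction near $\varphi(\alpha)$ cooperates, and aspirations drift according to $\dot\alpha=\Phi(\alpha)-\alpha$ on the time scale $1/\varepsilon$. Cooperation is restored only if everyone happens to cooperate at once, which takes a time exponential in $N$.

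(ii) *Small populations recover before they forget.* If $N$ is at most a small multiple of $\log(1/\varepsilon)$, this coincidence occurs while aspirations are still well above $\delta$. Assumption (A3) ensures that the player who trembled has meanwhile given up hoping for more than $\sigma$.

(iii) *In large populations, temptation keeps aspirations high.* A defector tries cooperation only if $\delta$ disappoints her. When $R>1$, occasional high payoffs sustain this disappointment. To reach $\mathcal D$, a positive fraction of the players must then be unlucky for about $1/\varepsilon$ periods, which has probability of order $e^{-cN/\varepsilon}$. Reaching $\mathcal C$ is also improbable, but much less so.

(iv) *With low temptation, aspirations collapse.* When $R<1$, aspirations fall toward $\delta$ before cooperation can be restored. This does not yet select $\mathcal D$, because a little cooperation may linger for a very long time. If aspirations exceed $\delta$ by $y$ on average, the chance that a population of defectors never switches again can be as small as $e^{-KNy/\varepsilon}$. We therefore need to bring $y$ down to order $\varepsilon$, which a law of large numbers does not do. Lemma 7 does it by correcting each aspiration for the expected effects of the spells of cooperation still in progress.

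## 5. RELATED LITERATURE

The behavioral rule, the order of limits and the single-tremble formula (1) come from [11]. Chasparis, Arapostathis and Shamma [2] correct and extend the vanishing-tremble analysis, and prove efficiency in a class of many-player coordination games. Related two-player efficiency results appear in [1, 3]. In these models the same players interact at every date.

The closest population model is that of Palomino and Vega-Redondo [15]. They consider a continuum of rematched players with one common aspiration, adjusted toward a population statistic such as the average payoff. If players are responsive enough, a positive fraction, less than one half, cooperates in the long run. The rest point in Theorem 2 is the counterpart of theirs, and the idea of this self-sustaining partial cooperation is due to them. Here aspirations are personal and the population is finite. Partial cooperation is then a long transient, and Theorem 1 shows that its presence or absence decides between two unanimous outcomes. Aspirations also draw on the experience of others in [4, 14], while [5, 8, 13] study finite populations with exogenous aspirations.

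Contagious defection is the basis of community enforcement among forward-looking players in [7, 10]. Dyer *et al.* [6] show that the fixed win-stay, lose-shift rule takes exponential time to reach cooperation on a complete graph. The race in Section 4(ii) is between a waiting time of that kind and the decay of aspirations.

The proofs use three standard devices: exponential drift bounds [9], perturbed Lyapunov functions [12], and concentration for random matchings [16].

## 6. EXTENSIONS AND CONCLUDING COMMENTS

(a) *Cases not covered.* We do not settle the conjecture of [11] for $4\le N<N_0$, or outside our assumptions on payoffs, switching and trembles. The behavior of large populations when $R=1$ is also open.

(b) *The critical size.* Theorem 1 locates the transition only up to a constant factor. An exact constant would require the exponential rate at which a mixed population reaches unanimity.

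(c) *Time scales.* Trembles vanish first, so $\mu^*$ describes a very long run. Theorem 2 shows that this qualification matters. Under the proportional rule with $3\delta<\theta<2\sigma$, an established outbreak of defection in a large population typically lasts for a time exponential in $N$. We make no claim about $\mu^\eta$ when $N$ grows with $\eta$ fixed.

## 7. PROOFS

Except in the proof of Proposition 2, the process is the untrembled one. Let $\xi_i=1$ if $i$ cooperates and $\xi_i=0$ otherwise, and put
$$X=\sum_i\xi_i,\quad x_i=\frac{X-\xi_i}{N-1},\quad y_i=\alpha_i-\delta,\quad Y=\sum_iy_i^+,\quad b=\theta-\delta.$$
Thus $x_i$ is the probability that $i$ meets a cooperator. We write $E\Delta$ for the expected one-period change given the current state. Since aspirations never exceed $\theta$,
$$E\Delta\xi_i=(1-x_i)\,w(\alpha_i)\,[\varphi(\alpha_i)-\xi_i]-x_i\,q(\alpha_i-\sigma)\,\xi_i. \tag{3}$$
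Let $h_C(s)$ and $h_D(s)$ be the probabilities of converging to $\mathcal C$ and $\mathcal D$ from $s$.

The letters $c$ and $K$ denote positive constants that may change from line to line and never depend on $N$ or $\varepsilon$. From Section 7.2 on, assertions are made for $N$ large and $\varepsilon$ small. These two thresholds may depend on previously fixed parameters, but not on each other.

### 7.1. *Preliminaries*

We use four elementary facts.

**(F1)** Suppose that everyone plays the same action, with payoff $\pi$, and let $Z=\sum_i(\alpha_i-\pi)^+$. The probability that nobody ever switches is at least $\exp(-KZ/\varepsilon)$, and also at least $1-MZ/\varepsilon$. Indeed, disappointments decay by the factor $\lambda$, and $1-q(z)\ge\exp(-Mz^+/\tilde p)$. In particular, let $\varepsilon$ be small and suppose that nobody switches for $\lceil2N/\varepsilon^2\rceil$ periods. Then the probability of converging to the opposite unanimous state is at most $e^{-N/\varepsilon}$.

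**(F2)** Divide the players into $j$ classes, and prescribe feasible numbers of pairs within and between classes. The matching has these numbers with probability at least $j^{-N}$. To see this, let the class sizes be $n_e$ and the prescribed numbers be $n_{ef}$. The number of such matchings is
$$\frac{\prod_en_e!}{\prod_{e<f}n_{ef}!\,\prod_e2^{n_{ee}}n_{ee}!}\ \ge\ j^{-N}\frac{N!}{2^{N/2}(N/2)!}.$$

**(F3)** Given $j\le N/2$ players, the probability that no two of them meet is at least $2^{-j}$. This follows by revealing their partners in turn.

**(F4)** Let $f_i\in[-1,1]$ depend only on $i$'s partner and on $i$'s switching lottery in one period. Then $\sum_if_i$ is within $\rho N$ of its conditional mean, except with probability $2e^{-c\rho^2N}$. For this, reveal the pairs and their lotteries one at a time. Exchanging two partners affects at most four terms, so the martingale differences are bounded and Azuma's inequality applies.

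*Proof of Proposition* 1. Fix $N$ and $\lambda$. By inertia, any action profile can be maintained along any finite sequence of matchings.

Consider a profile with a defector and at least two cooperators. Two cooperators can meet until they aspire to at least $\sigma/2$, after which one meets a defector and switches. Repeating this leaves one cooperator. She can meet the same defector until his aspiration exceeds $(\theta+\delta)/2$. He then meets another defector and switches. The two cooperators meet until both aspire to at least $\sigma/2$, and then both meet defectors and switch.

A unanimous profile is therefore reached in bounded time with probability bounded away from zero, uniformly in the initial state. For any $\rho>0$, the same is true of the set of unanimous states whose aspirations are all within $\rho$ of the payoff. The time to reach that set has a uniform geometric tail. By (F1), nobody switches thereafter with probability at least $1-MN\rho/\varepsilon$. Letting $\rho\to0$ proves the claim. ∎

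**LEMMA 1.** *For small $\varepsilon$ and all even $N\ge4$, $r_{DC}\ge\varepsilon^{KN}$.*

*Proof.* With probability at least $c$, the player who trembles at $\mathcal D$ draws an aspiration in $(\delta,\sigma)$ and switches to $C$. Call a defector *fresh* if her aspiration is $\delta$, and *touched* if it is $\delta+\varepsilon b$. Let $J$ be the number of touched players. Initially $(X,J)=(1,0)$.

As long as $X+J\le N/2$, require that all these players meet fresh defectors, that the cooperators stay, and that the touched players switch. By (F3), this has probability at least $[\tilde p\,q(\varepsilon b)/2]^{X+J}$. It replaces $(X,J)$ by $(X+J,X)$. Since $X\ge J$, the total $X+J$ grows by a factor of at least $3/2$, so the exponents sum to at most $3N/2$. At the end, $N/4<X\le N/2$.

In three further periods without switches, let every defector meet a cooperator at least once. By (F2) this has probability at least $e^{-KN}$. For the next two periods all defectors have $y_i\ge\varepsilon b/2$. If their number is odd, let two of them meet and exactly one switch. Finally, let the defectors meet each other and all switch. These last steps have probability at least $e^{-KN}q(\varepsilon b/2)^N$.

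The player who trembled has never received $\theta$, and nobody else has received it more than five times. So everyone cooperates with an aspiration at most $\sigma$, and the process converges to $\mathcal C$. Now apply (A1). ∎

*Proof of Proposition* 2. Let $P$ be the untrembled kernel, which is Feller. The proof of Proposition 1 shows that $P^tf\to h_Cf(\mathcal C)+h_Df(\mathcal D)$ uniformly, for continuous $f$. Hence $h_C$ is continuous. Every weak limit point $\mu$ of $\mu^\eta$ is $P$-invariant, and so is supported on $\{\mathcal C,\mathcal D\}$.

Let $Q_i$ be the kernel when only $i$ trembles. Since $Ph_C=h_C$, invariance of $\mu^\eta$ gives
$$\sum_i\int(Q_ih_C-h_C)\,d\mu^\eta=O(\eta).$$
The integrands are continuous, so $\mu(\mathcal D)r_{DC}=\mu(\mathcal C)r_{CD}$. Together with Lemma 1, this gives (1). ∎

**LEMMA 2.** *Fix $r>0$ and let $\varepsilon$ be small. Suppose that at most $j\le N/4$ players have $\alpha_i<\delta+r$. With probability at least $e^{-K_rN}$, the number of defectors two periods later is even and at most $j+1$.*

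*Proof.* Call the other players *keen*. Their aspirations exceed $\delta+r/2$ in both periods.

Use the first period to make the number of defectors even. If it is odd, let one keen player meet a defector and be the only one to switch. This is possible because there is either a keen cooperator or a pair of keen defectors.

In the second period, match the defectors with each other. Let all the keen ones switch, except one if their number is odd, and let nobody else switch. The probability bound follows from (F2) and inertia. ∎

### 7.2. *Averaging*

Fix an initial state and hold its aspirations constant. Put $m_i(0)=\xi_i$ and $\bar m(t)=N^{-1}\sum_im_i(t)$, and define
$$m_i(t+1)=m_i(t)+(1-\bar m(t))\,w(\alpha_i)[\varphi(\alpha_i)-m_i(t)]-\bar m(t)\,q(\alpha_i-\sigma)\,m_i(t). \tag{4}$$
The $m_i(t)$ lie in $[0,1]$. Write $u_i(t)=u(m_i(t),\bar m(t))$.

**LEMMA 3.** *Fix $L$ and $\rho>0$. There is $c>0$ such that, for every initial state, every $t\le L$ and all deterministic weights $f_i\in[-1,1]$, with probability at least $1-e^{-cN}$,*
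$$\Big|\sum_if_i[\xi_i(t)-m_i(t)]\Big|\le\rho N,\qquad \Big|\sum_if_i[\pi_i(t)-u_i(t)]\Big|\le\rho N.$$
*Moreover, $E\pi_i(t)\le u(0,\bar m(t))+\rho$ for every $i$.*

*Proof.* We argue by induction on $t$, for all $\rho$ and all weights at once. The first inequality is trivial at $t=0$. Given the state at $t$, the means of $\xi_i(t+1)$ and of $\pi_i(t)$ both have the form
$$A_i(X_t/N)+B_i(X_t/N)\,\xi_i(t)+O(1/N+L\varepsilon).$$
Here $A_i$ and $B_i$ are affine, with bounded coefficients determined by the initial state. Evaluating the same functions at $\bar m(t)$ and $m_i(t)$ gives $m_i(t+1)$ and $u_i(t)$.

In a weighted sum, first replace $X_t/N$ by $\bar m(t)$, using the induction hypothesis with unit weights. Then replace $\xi_i(t)$ by $m_i(t)$, using weights proportional to $f_iB_i(\bar m(t))$. Fact (F4) controls the deviation from the conditional mean. The last assertion follows from $u(\xi_i,x_i)\le u(0,x_i)$. ∎

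Call a state *normal* if at least half the players have $\alpha_i\ge\delta/2$. Put $d_1=q(\delta/2)/8$, and fix $d\in(0,\tilde pd_1/2]$.

**LEMMA 4.** *Let the initial state be normal.*

(a) *If $X_0\le(1-d)N$, then $X_1\le(1-d)N$ with probability at least $1-e^{-cN}$.*

(b) *For each small $r>0$ there is $L_0$ such that, at all but $L_0$ dates, either $\bar m(t)>1-r$ or*
$$|m_i(t)-\varphi(\alpha_i)|\le r+K(\alpha_i-\sigma)^+\quad\text{for all $i$ with }\alpha_i\ge r. \tag{5}$$
*Here $K$ does not depend on $r$. If $\bar m(0)\le1-r$, then* (5) *holds for all $t\ge L_0$.*

*Proof.* Write $\bar d=1-\bar m$. From (4), $\bar d(t+1)\ge\tilde p\,\bar d(t)$, and
$$\bar d(t+1)\ge\bar d(t)\big[1-\bar d(t)+q(\delta/2)\big(\tfrac12-\bar d(t)\big)\big].$$
Hence $\bar d(t+1)\ge\min\{(1+2d_1)\bar d(t),\ \tilde pd_1\}$. With Lemma 3, this proves (a).

It also shows that once $\bar d\ge r$, it reaches $\tilde pd_1$ within a time depending only on $r$, and never again falls below that level. From then on, (4) multiplies $m_i-\varphi(\alpha_i)$ by $1-\bar d\,w(\alpha_i)$ and adds a term of size at most $M(\alpha_i-\sigma)^+$. Since $q(\alpha)\le w(\alpha)\le2-2\tilde p$, the multiplier has modulus bounded away from one for $\alpha_i\ge r$. For $\alpha_i\ge\sigma$ this bound is independent of $r$. Part (b) follows. ∎

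Call $I=[a,a']$ a *stable interval* if $\delta\le a<a'\le\sigma$, if $\Phi(a')<a'$, and if either $a=\delta$ or $\Phi(a)>a$. Define
$$v_I=\frac1N\sum_i\operatorname{dist}(\alpha_i,I)^2.$$
If $a'<\sigma$, let $\tau_I$ be the first date with $X>(1-d)N$. If $a'=\sigma$, let $\tau_I=\infty$.

**LEMMA 5.** *For each stable interval there is $v_0>0$ such that states with $v_I\le v_0$ are normal, and such that for each $v\in(0,v_0]$ there are $c,T>0$ with the following properties.*

(a) *If $v_I\le v/2$ initially, the probability that $v_I>v$ at some date $t\le\min\{n,\tau_I\}$ is at most $ne^{-cN/\varepsilon}$.*

(b) *The probability that $\tau_I>T/\varepsilon$ and $v\le v_I\le v_0$ at all dates up to $T/\varepsilon$ is at most $e^{-cN/\varepsilon}$.*

*For fixed $a$, one $v_0$ serves all $a'$ in a compact set on which $\Phi(a')<a'$.*

*Proof.* Choose $\gamma>0$ such that $\Phi(a')\le a'-\gamma$ and $u(0,\varphi(\sigma))\le\sigma-\gamma$, and also $\Phi(a)\ge a+\gamma$ if $a>\delta$. Consider an initial state with $v_I\le v_0$ and $\tau_I>0$. Let $e_i$ be $\alpha_i$ minus its projection on $I$.

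We claim that, if $v_0$ and $r\le d$ are small in terms of $\gamma$, then at all but $L_0(r)$ dates
$$\frac1N\sum_ie_i[u_i(t)-\alpha_i]\le-c\,v_I^2+Kr, \tag{6}$$
with $c$ and $K$ independent of $r$.

Suppose first that (5) holds. Players with $\alpha_i<r$ are at distance at least $\delta/2$ from $I$. By (A2) and the Lipschitz property of $\varphi$,
$$\varphi(a)-K(r+\sqrt{v_I})\le\bar m(t)\le\varphi(a')+K(r+\sqrt{v_I}). \tag{7}$$
Monotonicity of $u$ now gives three bounds.

- If $a'<\alpha_i\le\sigma$, then $m_i\ge\varphi(a')-r$, so $u_i\le a'$.
- If $\alpha_i>\sigma$, then $u_i\le u(0,\bar m)\le\sigma-\gamma/2$.
- If $r\le\alpha_i<a$, then $m_i\le\varphi(a)+r$, so $u_i\ge a-\delta r$.

In each case $e_i(u_i-\alpha_i)\le-ce_i^2+Kr$.

Let $f$ be the fraction of players with $\alpha_i<r$, and let $Nf_1$ be the sum of their $m_i$. Since $u_i\ge\sigma m_i\bar m+\delta(1-m_i)$ and $\bar m\ge f_1$, their $u_i$ sum to at least
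$$N[\sigma f_1^2+\delta(f-f_1)]\ge N\delta f^2/2.$$
These players contribute at most $-cf^2+Kr$ to the left side of (6), and at most $\theta^2f$ to $v_I$. As $v_I$ is bounded, (6) follows.

By Lemma 4(b), the alternative $\bar m(t)>1-r$ need only be considered when $a'=\sigma$. Then $N^{-1}\sum_i|u_i-\sigma|\le Kr$ and $e_i(\sigma-\alpha_i)\le-e_i^2$, so (6) holds again.

Over a block of $L$ periods,
$$v_I(L)-v_I(0)\le\frac{2\varepsilon}N\sum_{t<L}\sum_ie_i[\pi_i(t)-\alpha_i]+KL^2\varepsilon^2.$$
Given $v$, choose $r$ small and then $L$ large. Suppose that $v/2\le v_I(0)\le v_0$. By (6) and Lemma 3, the change over the block is at most $-c\varepsilon$, except with probability $e^{-cN}$. Its absolute value is always at most $KL\varepsilon$. For a small constant $\beta>0$, therefore,
$$E\exp\big\{\beta N[v_I(L)-v_I(0)]/\varepsilon\big\}\le e^{-\beta cN}+e^{-cN+\beta KLN}\le e^{-\beta cN/2}. \tag{8}$$

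Iterating (8), the probability of remaining in $[v,v_0]$ for $j$ blocks before $\tau_I$ is at most $\exp(\beta Nv_0/\varepsilon-j\beta cN/2)$. This proves (b).

For (a), exceeding $v$ requires a run of blocks, each starting before $\tau_I$ with $v_I\in[v/2,v]$, over which $v_I$ rises by at least $v/4$. By (8) and the maximal inequality for supermartingales, this has probability at most $e^{-\beta Nv/(4\varepsilon)}$ for each starting block. Sum over starting blocks. ∎

**LEMMA 6.** *Let $I=[a,a']$ be stable, and suppose that $\Phi(\alpha)<\alpha$ on $[a',\sigma]$. There is $v_1>0$ such that for each $v>0$ there are $c,T>0$ with the following property. Suppose that initially $v_{[a,\sigma]}\le v_1$ and $X\le(1-d)N$. Then, with probability at least $1-ne^{-cN}$, we have $v_I\le v$ and $X\le(1-d)N$ at all dates in $[T/\varepsilon,n]$.*

*Proof.* Take one $v_0$ for all upper endpoints in $[a',\sigma]$. Put $v_1=v_0/2$, and assume without loss that $v\le v_0$. Lower the endpoint from $\sigma$ to $a'$ in finitely many steps of size at most $h$, where $8h^2=v_0$. Call the resulting intervals $I_0,I_1,\dots,I$.

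Suppose that $v_{I_j}\le v_0/2$ and $X\le(1-d)N$. Outside an event of probability $ne^{-cN}$, Lemmas 4(a) and 5(a) maintain $v_{I_j}\le v_0$ and $X\le(1-d)N$. Lemma 5(b) then brings $v_{I_j}$ below $v/8$ in $O(1/\varepsilon)$ periods. At that date $v_{I_{j+1}}\le2v_{I_j}+2h^2\le v_0/2$, so the argument can be repeated. After the last step, apply Lemmas 4(a) and 5(a) with $v$. ∎

*Proof of Theorem* 2. We may decrease $d$. Choose a stable interval $I=[a,a']$ containing $\alpha^*$, with $a'>\alpha^*$ and $\varphi(a')-\varphi(a)<\rho/2$. Lemma 6 applies to it. Take $v$ and $r$ small. From any state with $v_I\le v$ and $X\le(1-d)N$, Lemma 3 and (7) put $X/N$ within $\rho$ of $\varphi(\alpha^*)$ after $L_0$ periods, except with probability $e^{-cN}$. Sum these probabilities over $n=e^{cN/2}$ dates and adjust $c$ and $T$. ∎

### 7.3. *High Temptation*

*Proof of Theorem* 1(b). Choose $a\in(\delta,\sigma)$ with $\Phi(a)>a$, and let $I=[a,\sigma]$. After a tremble at $\mathcal C$ we have $v_I\le\theta^2/N\le v_0/2$. By Lemma 5(a), $v_I$ exceeds $v_0$ within $n$ periods with probability at most $ne^{-c_0N/\varepsilon}$. Fix this $c_0$.

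We construct a route toward $\mathcal C$ from any state with $v_I\le v$, where $v$ is small. Such a state has at most $KvN$ aspirations below $(a+\delta)/2$, and $\sum_i(\alpha_i-\sigma)^+\le\sqrt vN$. Lemma 2 produces an even number $j\le KvN+1$ of defectors.

For the next $K/\varepsilon$ periods, require that all defectors meet cooperators and that nobody switch. The cooperators' excess aspirations $(\alpha_i-\sigma)^+$ do not increase. By (F3), each period has probability at least
$$(\tilde p/2)^j\exp[-K(\sqrt v+\varepsilon)N].$$
The defectors now aspire to at least $\sigma$. Let them meet each other and switch while the cooperators stay. Then let everyone cooperate for $\lceil2N/\varepsilon^2\rceil$ periods. By (F1) and (F2), the route ends at a state with $h_D\le e^{-N/\varepsilon}$, and its probability is at least
$$\exp[-KN-K(\sqrt vN+1)/\varepsilon].$$
Here $K$ does not depend on $v$. Fix $v$ so that this is at least $e^{-c_0N/(4\varepsilon)}$ for large $N$ and small $\varepsilon$.

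Now apply Lemma 5(b). From any state with $v_I\le v_0$, within $n'\le KN/\varepsilon^2$ periods and with probability at least $\frac12e^{-c_0N/(4\varepsilon)}$, the process reaches a state with $v_I>v_0$ or $h_D\le e^{-N/\varepsilon}$. Hence
$$r_{CD}\le e^{-N/\varepsilon}+ne^{-c_0N/\varepsilon}+\big(1-\tfrac12e^{-c_0N/(4\varepsilon)}\big)^{\lfloor n/n'\rfloor}.$$
Taking $n=\lceil e^{c_0N/(2\varepsilon)}\rceil$ gives $r_{CD}\le e^{-cN/\varepsilon}$. By (1) and Lemma 1,
$$\mu^*(\mathcal D)\le e^{-cN/\varepsilon+KN\ell}\le e^{-cN/(2\varepsilon)}.\qquad∎$$

### 7.4. *Populations of Logarithmic Size*

*Proof of Theorem* 1(a). Assume $N\le\ell$. A downward tremble at $\mathcal C$ disappoints nobody, so suppose that player 1 trembles upward.

By (A3) and Lemmas 3 and 4(b), there are $\gamma\in(0,\theta)$, $\rho>0$ and $L$ such that
$$E\sum_{t<L}[\pi_i(t)-\sigma]\le-\gamma L\quad\text{for every }i \tag{9}$$
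whenever initially $X\le(1-d)N$, all aspirations are at least $\delta$, and all except player 1's are at most $\sigma+\rho$. Put $T=50\theta/\gamma$. Call a period *active* if somebody defects in it.

*Step 1: There is $r>0$ such that, except with probability $Ne^{-c/\varepsilon}$, no $y_i$ falls below $r$ until more than $T/\varepsilon$ active periods have elapsed.*

Fix $i$, and put
$$\hat y=\min\{y_i,\sigma-\delta\},\qquad F=\log\hat y-\frac{\varepsilon\delta\,\xi_i}{q(\delta)\,\hat y}.$$
In an inactive period $F$ does not decrease. In an active period with $\hat y\ge r$,
$$E\Delta\hat y\ge-\varepsilon\hat y-\varepsilon\delta\xi_i(1-x_i),\qquad E\Delta\xi_i\le K\hat y-q(\delta)\xi_i(1-x_i).$$
The terms in $\xi_i$ cancel in $E\Delta F$. Thus $E\Delta F\ge-K\varepsilon-K_r\varepsilon^2\ge-2K\varepsilon$, with $K$ independent of $r$. Also $|\Delta F|\le K_r\varepsilon$. Choose $r$ with $\log[(\sigma-\delta)/r]>2KT+2$, and apply the maximal form of Azuma's inequality along the active periods.

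Let $\tau$ be the first date at which some $y_i<r$, or some $\alpha_i>\sigma+\rho$ with $i\ne1$.

*Step 2: Rounds.* Divide time into rounds. A round consists of two periods, then a waiting phase that lasts until $X\le(1-d)N$, and then a main phase of $n=LN^2$ periods. The waiting phase may be empty or endless. If the process converges to $\mathcal D$, every round ends.

Let $A$ count the active periods of the waiting phase that precede $\tau$. In each of them, the number of defectors has drift at least
$$(N-X)\,\frac{Xq(\delta)-(N-X-1)}{N-1}\ge c.$$
It cannot fall in an inactive period. So $EA\le KN$ from every starting state, and the Markov property gives $\operatorname{Prob}(A>j)\le2e^{-cj/N}$.

Call a round *bad* if $A>N^{3/2}$, or if its main phase ends before $\tau$ with $\sum_t[\pi_i(t)-\sigma]>-\gamma n/2$ for some $i$. Use Lemma 4(a), and apply (9) and Azuma's inequality to the $N^2$ blocks of the main phase. The conditional probability of a bad round is at most
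$$2e^{-c\sqrt N}+ne^{-cN}+Ne^{-cN^2}.$$
Put $\omega=(A+n+2)/n$ for a bad round, and $\omega=0$ otherwise. By the tail bound on $A$ and the Cauchy–Schwarz inequality, $E[e^\omega\mid\text{past}]\to1$ uniformly as $N\to\infty$.

Let $z_i=(\alpha_i-\sigma)^+/\varepsilon$. It rises by at most $\theta$ in an active period, and does not rise in an inactive one. Over a main phase,
$$\alpha_i(\text{end})-\sigma\le\varepsilon z_i(\text{start})+\varepsilon\sum_t[\pi_i(t)-\sigma]+\theta n^2\varepsilon^2.$$
Since $n^2\varepsilon$ is small, a round that ends before $\tau$ and is not bad replaces each $z_i$ by at most $(z_i-\gamma n/4)^+$.

*Step 3: Epochs.* Group the rounds into epochs of $J=\lceil\varepsilon^{-1/2}\rceil$ rounds. Call an epoch *regular* if its values of $\omega$ sum to at most $\gamma J/(16\theta)$. For large $N$, an epoch is irregular with probability at most $e^{-cJ}$.

A regular epoch has at most $3nJ$ active periods before $\tau$. At most $J/16$ of its rounds are bad, and together they raise any $z_i$ by at most $\gamma nJ/16$. Let $Z$ be the maximum of $z_i$ over a fixed set of players. If a regular epoch ends before $\tau$, one of the following holds:

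- $Z=0$ at the end of one of its rounds, and $Z\le3\theta nJ$ at the end of the epoch;
- $Z$ falls by at least $\gamma nJ/8$ over the epoch.

Let $H=\lceil16\theta/(\gamma\varepsilon nJ)\rceil$. Suppose that the process converges to $\mathcal D$, that the first $H$ epochs are regular, and that the exceptional event of Step 1 does not occur.

Then $\tau$ does not occur in these epochs. They contain at most $3nJH\le T/\varepsilon$ active periods before $\tau$, which excludes $y_i<r$. The two alternatives, applied to the players $i\ne1$, keep their $z_i$ below $6\theta nJ<\rho/\varepsilon$.

Now apply the alternatives to all players. If the first holds in $H_0$ of the epochs, then
$$0\le\theta/\varepsilon+3\theta nJH_0-(H-H_0)\gamma nJ/8.$$
Hence $H_0\ge1/(4\varepsilon nJ)\ge\varepsilon^{-1/3}$. At least this many rounds begin with every aspiration in $[\delta+r,\sigma]$.

*Step 4: Conclusion.* In such a round, Lemma 2 with $j=0$ makes everyone cooperate after two periods, with aspirations at most $\sigma+2\theta\varepsilon$. By (F1), the round is therefore endless with conditional probability at least $e^{-K'N}$. Put $c_1=\min\{1,1/(6K')\}$. For $N\le c_1\ell$ this probability is at least $\varepsilon^{1/6}$, and so
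$$r_{CD}\le Ne^{-c/\varepsilon}+He^{-cJ}+\exp(-\varepsilon^{-1/6})\le2\exp(-\varepsilon^{-1/6}).$$
Lemma 1 gives $r_{DC}\ge e^{-K\ell^2}$, and (1) completes the proof. ∎

### 7.5. *Low Temptation*

**LEMMA 7.** *Suppose that $R<1$. There are $\rho\in(0,1/8]$ and $K_0$ with the following property. Let $N\ge\ell$, and put*
$$\mathcal N=\{X\le\rho N,\ Y\le\rho N\}.$$
*From every state in $\mathcal N$, with probability at least $e^{-K_0N}$ and within $K_0N/\varepsilon^2$ periods, the process either leaves $\mathcal N$ or reaches a state with $h_C\le e^{-N/\varepsilon}$.*

*Proof.* The number $\rho$ is chosen in Step 4. Call a cooperator *resigned* if her aspiration is below $\delta/2$. Let $s_i$ indicate that $i$ is resigned, and put $S=\sum_is_i$ and $t_1=\lceil\varepsilon^{-2}\rceil$.

*Step 1: Start in $\mathcal N$ with $S\le3N/\ell$. With probability at least $e^{-KN}$, within $t_1+4$ periods the process leaves $\mathcal N$, or reaches universal defection with $Y$ at most $K\varepsilon N$ above its initial value.*

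Suppose that $X\ge2$. In two periods without switches, let every cooperator meet another at least once. All cooperators then aspire to at least $\varepsilon\sigma/2$, and all but $S$ of them to at least $\delta/4$. Next let them all meet defectors and switch, while no defector switches. By (F2), (F3) and (A1), the probability is at least
$$e^{-KN}q(\varepsilon\sigma/2)^S\ge e^{-KN-K\ell S}\ge e^{-K'N}.$$

If $X=1$ and the cooperator is not resigned, she can switch at once. If she is resigned, wait until the action profile changes or some defector has $y_i\ge\varepsilon b/2$. This takes at most $t_1$ periods: after $t$ periods every defector has $y_i\ge-\delta\lambda^t$, and one defector receives $\theta$ in each period. If any waiting was needed, then $Y\le2\varepsilon bN$ at its end.

If the profile has changed, the process has left $\mathcal N$, or $X=0$, or one of the previous cases applies. Otherwise, let the defector with $y_i\ge\varepsilon b/2$ meet another defector and be the only one to switch. This has probability at least $e^{-KN}$, because $N\ge\ell$, and it gives $X=2$.

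*Step 2: New spells of cooperation rarely lead to resignation.*

A player who switches to $C$ has an aspiration above $\delta$. To become resigned during that spell, she must be exploited at least $c/\varepsilon$ times with $\alpha_i\ge\delta/2$ and never switch. This has probability at most $[1-q(\delta/2)]^{c/\varepsilon}$. So the expected number of players who become resigned by date $t_1$, in spells begun after date 0, is at most $Nt_1e^{-c/\varepsilon}\le\varepsilon^3N$.

*Step 3: From any state in $\mathcal N$, with probability at least $1/2$, within $t_1$ periods the process leaves $\mathcal N$ or reaches $S\le3N/\ell$.*

Let $J_t$ be the set of players who have cooperated at all dates from 0 to $t$, and let $U_t=\sum_{i\in J_t}(2\theta-\alpha_i)$. In $\mathcal N$ we have $x_i\le2\rho\le1/2$, so
$$E\Delta U\le\sum_{i\in J_t}\big[\varepsilon\alpha_i-\varepsilon\sigma x_i-\theta q(\alpha_i)/2\big].$$
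By (A1), $\varepsilon\alpha\le\theta q(\alpha)/2+K\varepsilon^{1+1/k}$, as one sees by separating the cases $q(\alpha)\ge2\varepsilon$ and $q(\alpha)<2\varepsilon$.

If $|J_t|\ge2N/\ell$, then $x_i\ge1/\ell$, and hence $E\Delta U\le-\varepsilon\sigma N/\ell^2$. Since $0\le U\le2\theta N$, the expected time until $|J_t|<2N/\ell$ or the process leaves $\mathcal N$ is at most $K\ell^2/\varepsilon$. Markov's inequality and Step 2 prove the claim.

*Step 4: Start in $\mathcal N$ with everyone defecting. With probability at least $1/2$, either the process leaves $\mathcal N$ by date $t_1$, or at that date $Y\le K\varepsilon N$ and $S\le N/\ell$.*

The constants in this step do not depend on $\rho$. By (2), $R<1$ and $\varphi(\delta+y)\le Ky$, there are $\gamma\in(0,1)$ and $y_0>0$ such that $(b-\delta)\varphi(\delta+y)\le(1-\gamma)y$ on $[0,y_0]$. Write $\varphi_i=\varphi(\alpha_i)$ and $\tilde\varphi_i=\varphi(\min\{\alpha_i,\delta+y_0\})$. Then
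$$(b-\delta)\tilde\varphi_i\le(1-\gamma)y_i^+,\qquad \tilde\varphi_i\le\varphi_i\le\tilde\varphi_i+(y_i^+/y_0)^2.$$
Let $V=\sum_i(y_i^+)^2$, and use a bar for population averages. Both $y_i^+$ and $\tilde\varphi_i$ are nondecreasing in $\alpha_i$. Chebyshev's sum inequality therefore gives $Y\bar\varphi\le\sum_iy_i^+\tilde\varphi_i+K\rho V$ in $\mathcal N$. Hence
$$-V-\delta\sum_iy_i^+\varphi_i+bY\bar\varphi\le-(\gamma-K\rho)V. \tag{10}$$

Define
$$G_i=\frac{\xi_i}{w(\max\{\alpha_i,\delta/2\})},\qquad z_i=y_i-\varepsilon\delta G_i+\varepsilon b(1+4\rho)\bar G.$$
The factor multiplying $\xi_i$ is bounded and Lipschitz in $\alpha_i$. In particular $|z_i-y_i|\le K\varepsilon$. By (3), in $\mathcal N$,
$$E\Delta G_i=\varphi_i-(1-x_i)\xi_i+O(\varepsilon+\rho y_i^++s_i). \tag{11}$$
From the payoff matrix, and for large $N$,
$$E\Delta y_i\le\varepsilon[bx_i-\delta(1-x_i)\xi_i-y_i],\qquad x_i\le\frac{1+4\rho}N\sum_j(1-x_j)\xi_j.$$
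The terms involving current actions therefore drop out of the bound on $E\Delta z_i$, apart from those counting resigned players:
$$E\Delta z_i\le\varepsilon\big[-y_i-\delta\varphi_i+b\bar\varphi+K(\varepsilon+\rho y_i^++\rho Y/N+s_i+S/N)\big].$$
Multiply by $z_i^+$ and sum. Using (10) and $Y^2\le NV$,
$$\sum_iz_i^+E\Delta z_i\le\varepsilon\big[-(\gamma-K\rho)V+K(\varepsilon Y+\varepsilon^2N+S)\big]. \tag{12}$$
Fix $\rho$ so that $K\rho\le\gamma/2$ here.

Since $|\Delta z_i|\le K\varepsilon$,
$$\Delta(z_i^+)^2\le2z_i^+\Delta z_i+(\Delta z_i)^2\mathbf 1\{z_i>-K\varepsilon\}.$$
We have $E(\pi_i-\delta)^2\le K(\xi_i+x_i)$ and $E(\Delta G_i)^2\le K(\xi_i+y_i^+)$. Also $(\Delta\bar G)^2$ is at most the average of the $(\Delta G_i)^2$, and $y_i^2\le K(y_i^++\varepsilon)$ when $z_i>-K\varepsilon$. The second-order terms therefore have total mean at most $K\varepsilon^2(X+Y+\varepsilon N)$.

By (11), $E\Delta\sum_iG_i\le-X/2+K(Y+\varepsilon N+S)$. Put
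$$W=\sum_i(z_i^+)^2+B\varepsilon^2\sum_iG_i,$$
where the constant $B$ is large enough to cancel the term in $X$. Then (12) gives
$$E\Delta W\le-\gamma\varepsilon V+K(\varepsilon^2Y+\varepsilon^3N+\varepsilon S).$$
Since $Y\le\sqrt{NV}$, we have $K\varepsilon^2Y\le\gamma\varepsilon V/2+K'\varepsilon^3N$. Also $W\le2V+K\varepsilon^2N$. So in $\mathcal N$,
$$E\Delta W\le-c\varepsilon W+K\varepsilon^3N+K\varepsilon S.$$

Everyone defects initially, so Step 2 gives $ES_t\le\varepsilon^3N$ for $t\le t_1$. Iterating,
$$E\big[W_{t_1};\ \text{no exit from $\mathcal N$ by }t_1\big]\le KNe^{-c/\varepsilon}+K\varepsilon^2N\le K'\varepsilon^2N.$$
Finally, $Y^2\le NV\le2NW+K\varepsilon^2N^2$. Markov's inequality completes Step 4.

To prove the lemma, apply Steps 3, 1, 4 and 1 in that order. With probability at least $e^{-KN}$, the process leaves $\mathcal N$ or reaches universal defection with $Y\le K\varepsilon N$. In the latter case, (F1) gives a run of $\lceil2N/\varepsilon^2\rceil$ periods with probability at least $e^{-KN}$, after which $h_C\le e^{-N/\varepsilon}$. ∎

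*Proof of Theorem* 1(c). Let $N\ge\ell$, and take $\rho$, $K_0$ and $\mathcal N$ from Lemma 7.

*Step 1: An outbreak.* With probability at least $c$, the player who trembles at $\mathcal C$ switches to $D$. As long as there are at most $N/4$ defectors, require each to meet a cooperator, who switches. Their number doubles in each period, so there are at most $N/2$ such meetings in all.

By (F3), with probability at least $e^{-K_2N}$ we reach a state with $X\le(1-d)N$. Each meeting moves two aspirations by at most $\varepsilon\theta$. So at that state $v_{[\delta,\sigma]}\le K(\varepsilon+1/N)$.

*Step 2: The number of cooperators.* Fix $\beta\ge1$ with $\beta\rho/4\ge K_0+K_2+7$. Let $\rho_1\le\rho$ be small. Since $R<1$, every interval $I=[\delta,a']$ with $\delta<a'\le\sigma$ is stable. Choose $a'$ and $v\le v_0$ so that $v_I\le v$ implies that $Y\le\rho_1N$ and that at most $\rho N/8$ aspirations are below $\delta/2$. Call a state *calm* if $v_I\le v$ and $X\le(1-d)N$.

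Consider one period from a calm state. Given the matching and the cooperators' decisions, defectors switch independently with probabilities at most $My_i^+$. They therefore multiply the expectation of $e^{\beta X}$ by at most $\exp(e^\beta M\rho_1N)$.

If $X\ge\rho N/4$, the expected number of cooperators who switch is at least $d\,q(\delta/2)\rho N/8$. By (F4), at least $cN$ of them switch except with probability $2e^{-cN}$, where $c$ is independent of $\beta$ and $\rho_1$. Choosing $\rho_1$ small, we obtain in every calm state
$$Ee^{\beta X_1}\le\tfrac12e^{\beta X_0}+e^{\beta\rho N/2}.$$
Consequently,
$$E\big[e^{\beta X_t};\ \text{calm at dates }0,\dots,t-1\big]\le2^{-t}e^{\beta X_0}+2e^{\beta\rho N/2}. \tag{13}$$

*Step 3: Extinction.* Start in $\mathcal N_0=\{v_I\le v/2,\ X\le3\rho N/4\}$. Until $v_I>v$ or $X>\rho N$, the state is calm and lies in $\mathcal N$. By Lemma 5(a) and (13), the probability of leaving $\mathcal N$ within $n$ periods is at most $n(e^{-cN/\varepsilon}+3e^{-\beta\rho N/4})$.

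Take $n=\lceil e^{(K_0+4)N}\rceil$. As $N\ge\ell$, each attempt in Lemma 7 takes at most $e^{3N}$ periods. Thus on $\mathcal N_0$,
$$h_C\le e^{-N/\varepsilon}+\exp(-e^N/2)+n\big(e^{-cN/\varepsilon}+3e^{-\beta\rho N/4}\big)\le e^{-(K_2+2)N}. \tag{14}$$
A tremble at $\mathcal D$ leaves the state in $\mathcal N_0$. Hence $r_{DC}\le e^{-(K_2+2)N}$.

*Step 4: Collapse.* Start from the state reached in Step 1, and apply Lemma 6 with $v/2$. From date $\lceil T/\varepsilon\rceil$, the state is calm with $v_I\le v/2$ for a further $\lceil2\beta N\rceil$ periods, except with probability $(T/\varepsilon+2\beta N+2)e^{-cN}$. This is at most $1/4$ if $N\ge K_1\ell$ with $K_1$ large.

By (13), the probability that the state stays calm but ends with $X>3\rho N/4$ is at most $3e^{-\beta\rho N/4}$. So $\mathcal N_0$ is reached with probability at least $1/2$. With Step 1 and (14), this gives $r_{CD}\ge\frac14e^{-K_2N}$. By (1),
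$$\mu^*(\mathcal C)\le4e^{-2N}\le e^{-N}.\qquad∎$$

*Proof of Corollary* 1. For $\alpha\ge\delta$ we have $x=\varphi(\alpha)=(\alpha-\delta)/(2\alpha-\delta)$. So (A1) and (A2) hold, and (A3) reduces to $\theta<2\sigma$. Since $\alpha-\delta=\delta x/(1-2x)$, equation (2) gives, for $\alpha>\delta$,
$$\frac{\Phi(\alpha)-\alpha}{\alpha-\delta}=\frac{(1-2x)f(x)}{\delta},\qquad f(x)=\theta-2\delta+(\sigma+\delta-\theta)x-\frac{\delta}{1-2x}.$$
Here $f(0)=\theta-3\delta$, and $f$ is strictly decreasing on $[0,1/2)$ because $\sigma+\delta-\theta<\delta$.

If $\theta\le3\delta$, then $\alpha^*=\delta$. If the inequality is strict, then $R\le1-(1-2\varphi(\sigma))(3\delta-\theta)/\delta<1$.

If $\theta>3\delta$, then $R>1$ and $f$ has a unique zero. This zero lies below $\varphi(\sigma)$, because $\Phi(\sigma)<\sigma$. It equals $\varphi(\alpha^*)$, and $\Phi(a)>a$ on $(\delta,\alpha^*)$. ∎
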